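# Hybrid coupling of heterogeneous oscillators beyond trees: the gain needed to tolerate cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid coupling rules with one unwinding variable per link synchronize heterogeneous phase oscillators over any tree, globally and in finite time, with a gain polynomial in the number $n$ of oscillators. We study what this architecture costs on graphs with cycles. Each link may have its own odd, attractive coupling function, bounded by one. These functions are fixed before the graph is known and must work on every connected graph with at most $g$ independent cycles. For large $n$ and $1\le g\le n$, the least ratio of gain to frequency spread, optimized over the functions and the hysteresis width, is $\exp\Theta(g\ln(2n/g))$. The upper bound comes from an explicit design that ensures uniform global finite-time synchronization. When all connected graphs are allowed, the least ratio lies between $2^n/O(n)$ and $n^{O(n)}$. For weighted sign functions, and for nondecreasing functions with a fixed hysteresis width, it is $\exp\Theta(g\ln(n^2/g))$ for every possible $g\geq1$, and hence $2^{\Theta(n^2)}$ for all connected graphs.

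## 1 Introduction

Phase oscillators of Kuramoto type [2] are a standard template for distributed synchronization in clock networks, vehicle formations and power systems [3]. Smooth couplings on the circle leave non-synchronized equilibria, near which convergence is arbitrarily slow. Uniform global guarantees therefore call for a different mechanism.

Mariano, Bertollo, Postoyan and Zaccarian [1] provide one. Each link keeps a logic variable that unwinds its phase mismatch with hysteresis, and applies an odd function to the result. On a tree, a function that is discontinuous at zero gives uniform global finite-time synchronization despite bounded, unknown frequencies. For the sign function, their sufficient gain is polynomial in the number $n$ of nodes. They also show that a common coupling function fails on a triangle, and they leave graphs with cycles for future work.

If the graph is known, one can select a spanning tree. This requires a separate protocol, which must be run again whenever a tree link fails. In this work, we ask what the coupling rules can achieve without such a protocol. We keep the states and jump rules of [1] and let the coupling function depend on the link. One design must serve all connected graphs on $n$ labelled nodes with at most $g$ independent cycles.

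This turns out to be possible for every $g$, but at a high price. With coupling functions bounded by one, the least ratio $R$ of gain to frequency spread behaves as follows for large $n$.

| Coupling functions | Hysteresis width $\delta$ | Range of $g$ | Least $\ln R$ |
|---|---|---|---|
| all admissible | optimized | $1\le g\le n$ | $\Theta(g\ln(2n/g))$ |
| all admissible | optimized | $n\le g\le\binom{n-1}2$ | $\Omega(n)$ and $O(n\ln(2g/n))$ |
| weighted signs | arbitrary | $1\le g\le\binom{n-1}2$ | $\Theta(g\ln(n^2/g))$ |
| nondecreasing | fixed | $1\le g\le\binom{n-1}2$ | $\Theta_\delta(g\ln(n^2/g))$ |

A polynomial gain is thus possible exactly when the number of cycles stays bounded. Planar graphs already require a gain $2^{\Theta(n)}$. On dense graphs, weighted sign functions are far from optimal: they are outperformed by a design that acts very weakly on nearby phases and uses a narrow hysteresis band. The second row leaves a logarithmic gap in the exponent, which we do not close.

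The global hybrid attitude synchronization schemes in [4, 5] also assume an acyclic graph. Other global results use a leader and additional states [6], or randomization with all-to-all communication [7]. On arbitrary connected graphs, Sarlette and Sepulchre [8] reshape the coupling so that synchronization is the only stable equilibrium. Mallada, Freeman and Tang [9] obtain almost global synchronization of heterogeneous oscillators, using generic weights to exclude degenerate equilibria. The last two approaches retain unstable equilibria, which a uniform global guarantee cannot allow. We are not aware of earlier lower bounds on the gain needed to remove them over a whole class of graphs.

Several of our tools are borrowed. The Lyapunov function is that of [1]. Discontinuous coupling is used against heterogeneity in [10], and couplings with dead zones are studied, for other purposes, in [11]. Our lower bounds build on Erdős's pigeonhole argument for distinct subset sums [12], and our gains come from the greedy construction of Sidon-type sequences [13].

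Sections 2 and 3 give the background and the model. Section 4 proves the general lower bound, and Section 5 presents the design. Section 6 treats sign functions and fixed hysteresis, and Section 7 gives a small example. The two longer proofs are in Section 8, and routine estimates are in the Appendix.

## 2 Preliminaries

**Notation.** We write $|v|$, $|v|_1$ and $|v|_\infty$ for the Euclidean, sum and maximum norms, $\mathbf 1$ for the all-ones vector, and $\mathrm e$ for Euler's number. We set $\operatorname{sign}(0)=0$. The *circular distance* of two angles is their distance in $\mathbb R/2\pi\mathbb Z$. Hybrid solutions and uniform global asymptotic stability are understood as in [14].

We use the bounds $(p/k)^k\le\binom pk\le(\mathrm ep/k)^k$ for $1\le k\le p$. If $\mathbf 1^\top v=0$ and the entries of $u$ lie in an interval of length $\ell$, then subtracting its midpoint gives
$$|u^\top v|\le\tfrac{\ell}{2}|v|_1. \tag{1}$$

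An *interval map* is a set-valued map from a compact interval to $\mathbb R$ whose graph is compact and whose values are nonempty intervals. Sums and differences of interval maps are interval maps.

**Lemma 1.** *An interval map that takes a value at most $c$ and a value at least $c$ also takes the value $c$.*

**Proof.** The points with a value at most $c$ and those with a value at least $c$ form two nonempty closed sets covering the domain. These sets therefore meet, and the image of a common point contains $c$. ∎

**Background on graph theory.** Graphs are simple, have node set $\mathcal V=\{1,\dots,n\}$ with $n\ge4$, and have $m$ edges. A connected graph has $m-n+1$ independent cycles. We denote by $\mathbb G(n,g)$ the set of connected graphs with $m-n+1\le g$. Throughout,
$$1\le g\le\bar g:=\tbinom{n-1}{2},$$
and $\mathbb G(n,\bar g)$ contains all connected graphs.

Given an orientation, the column of the incidence matrix $B$ for the edge $(i,j)$ has entry $-1$ at $i$ and $+1$ at $j$. The *cut* $\partial S$ consists of the edges with exactly one end in $S$. A *bond* is a minimal nonempty cut. We use the following standard facts; see [15, Ch. 1] for the first three.

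- **(G1)** Every cut is a disjoint union of bonds. In a connected graph, both sides of a bond are connected. Hence a bond of a graph in $\mathbb G(n,g)$ has at most $g+1$ edges.
- **(G2)** A graph in $\mathbb G(n,g)$ has at most $g$ pairwise edge-disjoint cycles.
- **(G3)** An oriented edge set with equal in-degree and out-degree at every node is an edge-disjoint union of directed cycles.
- **(G4)** For an integer $\ell\ge2$, a graph with no cycle longer than $\ell$ has at most $\ell(n-1)/2$ edges (Erdős and Gallai [16]).

## 3 Oscillators with link-dependent hybrid coupling

### 3.1 Flow dynamics

A *design* consists of a hysteresis width $\delta\in(0,\pi)$, a gain $\kappa>0$, and a function $\sigma_e$ for every unordered pair $e$ of nodes. Each function satisfies the requirements of [1, Property 1] and is normalized so that $\kappa$ bounds the action of a link.

**Property 1.** *The function $\sigma_e:[-\pi-\delta,\pi+\delta]\to[-1,1]$ is odd and piecewise continuous, meaning that it has finitely many discontinuities and has one-sided limits. Moreover, $\sigma_e(s)\ge\alpha(s)$ for all $s>0$ and some class $\mathcal K$ function $\alpha$.*

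Let $\hat\sigma_e(s)$ be the convex hull of $\sigma_e(s)$ and the one-sided limits of $\sigma_e$ at $s$. This Krasovskii regularization is an odd interval map, with $0\in\hat\sigma_e(0)$ and $\hat\sigma_e(s)\subset(0,1]$ for $s>0$.

Fix a connected graph and orient it. The state is
$$x=(\theta,q)\in X:=[-\pi-\delta,\pi+\delta]^n\times\{-1,0,1\}^m .$$
The *mismatch* of the edge $e=(i,j)$ is $\tilde\theta_e:=\theta_j-\theta_i+2\pi q_e$. The frequencies are unknown, may vary in time, and lie in a compact interval $\Omega$ of length $\Delta>0$. The flow is
$$\dot\theta\in\Omega^n-\kappa B\hat\Sigma(x),\qquad \dot q=0,\qquad \hat\Sigma(x):=\prod_e\hat\sigma_e(\tilde\theta_e). \tag{2}$$
Reversing an edge changes the signs of its logic variable, its mismatch, its coupling action and its column of $B$. We may therefore reorient edges at will.

**Remark 1.** As in [1], each link is regularized separately, which accounts for separate measurement errors on the links. On a graph with cycles, this may allow more solutions than regularizing the whole vector field. The two regularizations agree in the interior of the flow set if all $\sigma_e$ are continuous. They also agree there if all $\sigma_e$ are nondecreasing, since $B\hat\Sigma$ is then the subdifferential of a convex function of $\theta$.

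### 3.2 Jump dynamics

The jump rules are those of [1]. For $e=(i,j)$, on the set $D_e:=\{x\in X:|\tilde\theta_e|\ge\pi+\delta\}$ we reset
$$q_e^+\in\operatorname*{argmin}_{h\in\{-1,0,1\}}|\theta_j-\theta_i+2\pi h|. \tag{3}$$
Let $D_i$ be the closure of the set of states outside $\bigcup_eD_e$ with $|\theta_i|=\pi+\delta$. On $D_i$ we reset
$$\theta_i^+=\theta_i-2\pi\operatorname{sign}(\theta_i),\qquad q_e^+=q_e+B_{ie}\operatorname{sign}(\theta_i)\quad\text{for all }e. \tag{4}$$
All other coordinates are unchanged.

### 3.3 Overall model and critical gain

The jump set $D$ is the union of all $D_e$ and $D_i$. The flow set $C$ is the closure of $X\setminus D$, so $|\tilde\theta_e|\le\pi+\delta$ on $C$.

The next facts are [1, Lemmas 1 and 2, Proposition 1]. Their proofs use only the jump rules and the fact that the flow map is bounded and outer semicontinuous with nonempty convex values. They therefore apply here.

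**Lemma 2.** *Jumps keep the state in $X$. A jump (3) changes only the mismatch of $e$ and gives $|\tilde\theta_e^+|<\pi+\delta$. A jump (4) changes no mismatch. There are $J_0,\tau_D>0$ such that every solution has at most $J_0+t/\tau_D$ jumps up to time $t$. Every maximal solution is defined for all $t\geq0$.*

The synchronization set is $\mathcal A:=\{x\in X:\tilde\theta_e=0\text{ for all }e\}$. Our upper bounds establish a strong property, while our lower bounds rule out a much weaker one.

**Definition 1.** A design is *synchronizing* on a graph if $\mathcal A$ is uniformly globally asymptotically stable and there is $T$ such that every solution lies in $\mathcal A$ whenever $t\ge T$. It is *cohesive* on the graph if every maximal solution with constant frequencies reaches, at least once, a state in which all pairwise circular distances are less than $\pi/2$.

A synchronizing design is cohesive. We write
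$$R:=\kappa/\Delta,$$
and define the *critical gain* $R^\star(n,g)$ as the infimum of $R$ over the designs that are synchronizing on every graph in $\mathbb G(n,g)$.

## 4 A lower bound for arbitrary coupling functions

### 4.1 Phase-locked solutions

A *configuration* on an oriented graph is a triple $(\vartheta,y,f)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ such that, for every edge $e=(i,j)$,
$$y_e\equiv\vartheta_j-\vartheta_i\pmod{2\pi},\qquad |y_e|<\pi+\delta,\qquad f_e\in\hat\sigma_e(y_e).$$
It is *dispersed* if two of the angles $\vartheta_i$ have circular distance at least $\pi/2$.

**Lemma 3.** *If a design is cohesive on a graph, every dispersed configuration on that graph satisfies $|Bf|_\infty>1/(2R)$.*

**Proof.** Suppose that $|Bf|_\infty\le1/(2R)$. Choose $\theta_i\in(-\pi,\pi]$ congruent to $\vartheta_i$, and define the integers $q_e$ by $2\pi q_e=y_e-\theta_j+\theta_i$. Since $|2\pi q_e|<4\pi$, we have $(\theta,q)\in X$.

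Let $\omega_0$ be the midpoint of $\Omega$. The constant frequency vector $\omega_0\mathbf 1+\kappa Bf$ belongs to $\Omega^n$ and allows the motion $\dot\theta=\omega_0\mathbf 1$. This motion undergoes only jumps (4), so its mismatches and circular distances never change. This contradicts cohesion. ∎

### 4.2 The gain forced by cycles

Let $K_{2,n-2}$ be the graph joining each of the nodes $1,2$ to each of the nodes $3,\dots,n$.

**Theorem 1.** *Suppose that a design is cohesive on every subgraph of $K_{2,n-2}$ that belongs to $\mathbb G(n,g)$. Then:*

*(i) $R>\frac1{2k}\binom{n-2}{k}$ for every integer $k$ with $1\le k\le\min\{\lceil g/2\rceil,n-2\}$;*

*(ii) $R>\dfrac{2^{n-2}-1}{2(n-2)}$ if $g\ge n-3$;*

*(iii) $\ln R\ge\frac1{20}\,g\ln(2n/g)$ if $n\ge500$ and $g\le n$.*

**Proof.** For $v\ge3$, consider the interval map $s\mapsto\hat\sigma_{1v}(s)-\hat\sigma_{2v}(\pi-s)$ on $[0,\pi]$. It has a negative value at $0$ and a positive value at $\pi$. By Lemma 1, there are $s_v\in[0,\pi]$ and $h_v\in[0,1]$ with
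$$h_v\in\hat\sigma_{1v}(s_v)\cap\hat\sigma_{2v}(\pi-s_v).$$

Take $k$ as in (i), or $k=n-2$ in case (ii). Let $M$ be the number of subsets $I\subset\{3,\dots,n\}$ with at most $k$ elements, including the empty set. The sums $h(I):=\sum_{v\in I}h_v$ lie in $[0,k]$, so two of them differ by at most $k/(M-1)$. Removing common elements gives disjoint sets $P,Q$, not both empty, with
$$|h(P)-h(Q)|\le\frac{k}{M-1},\qquad |P|+|Q|\le\min\{2k,n-2\}\le g+1.$$

Join node $1$ to every $v\ge3$, and join node $2$ to the nodes of $P\cup Q$. This graph is connected and has $|P|+|Q|-1\le g$ independent cycles. Orient its edges as $1\to v\to2$, and put $\vartheta_1=0$ and $\vartheta_2=\pi$. Complete the configuration as follows.

- For $v\in P$, take $\vartheta_v=s_v$, mismatches $s_v$ and $\pi-s_v$, and action $h_v$ on both edges.
- For $v\in Q$, take $\vartheta_v=-s_v$, mismatches $-s_v$ and $s_v-\pi$, and action $-h_v$ on both edges.
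- For every other $v$, take angle, mismatch and action equal to zero.

This configuration is dispersed. The vector $Bf$ vanishes at every $v\ge3$ and equals $\pm(h(P)-h(Q))$ at nodes $1$ and $2$. Lemma 3 gives $R>(M-1)/(2k)$, which proves (i) and (ii). Item (iii) follows from (i) by an estimate given in the Appendix. ∎

Theorem 1 assumes nothing beyond Property 1 about the shape of the functions, and nothing about $\delta$. Item (ii) applies even when the installed network is known to be the planar graph $K_{2,n-2}$ and the only uncertainty is which links have failed.

**Remark 2.** The solutions exhibited above need not be stable, so the bound does not conflict with almost global results such as [8]. It also concerns only the architecture (2)–(4). It makes no claim about controllers with further states, such as those that compute a spanning tree.

## 5 Finite-time synchronization on graphs with cycles

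### 5.1 A Lyapunov criterion

The next statement is a converse of sorts to Lemma 3: a design is synchronizing if its coupling actions never come close to balancing outside $\mathcal A$.

**Proposition 1.** *Suppose that, on a connected graph, $|Bf|_1\ge\gamma>0$ for all $x\in C\setminus\mathcal A$ and $f\in\hat\Sigma(x)$. If $R\ge n/\gamma$, the design is synchronizing on that graph, with $T=4\pi nm/(\kappa\gamma^2)$.*

**Proof.** Following [1], let
$$V:=\sum_eV_e,\qquad V_e(x):=\int_0^{\tilde\theta_e}\sigma_e(\operatorname{sat}(s))\,ds,$$
where $\operatorname{sat}$ is the projection onto $[-\pi-\delta,\pi+\delta]$. The function $V$ is continuous and nonnegative, vanishes exactly on $\mathcal A$, and is at most $2\pi m$ on $C$. By Lemma 2, it does not increase at jumps.

Along a flow, $V$ is absolutely continuous, and at almost every time $\dot\theta=\omega-\kappa Bf$ for some $\omega\in\Omega^n$ and $f\in\hat\Sigma(x)$. We have $\dot V_e=f_e\dot{\tilde\theta}_e$ almost everywhere. At continuity points of $\sigma_e$, this is the chain rule. At the finitely many other values of $\tilde\theta_e$, both sides vanish for almost all times, because an absolutely continuous function has zero derivative almost everywhere on each level set.

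By (1) and the Cauchy–Schwarz inequality,
$$\dot V=(Bf)^\top\omega-\kappa|Bf|^2\le\frac\Delta2|Bf|_1-\frac\kappa n|Bf|_1^2 .$$
Since $\Delta\le\kappa\gamma/n$, this gives $\dot V\le-\kappa\gamma^2/(2n)$ outside $\mathcal A$. Also, $\dot V=0$ at almost all times spent in $\mathcal A$. Hence $V$ is nonincreasing and vanishes for $t\ge T$.

Since $X$ is compact, $V$ lies between two class $\mathcal K_\infty$ functions of the distance to $\mathcal A$, which gives uniform global stability. Lemma 2 bounds the number of jumps before time $T$, which gives uniform global attractivity. ∎

For the sign function on a tree, any edge with nonzero mismatch gives $\gamma=2$ by (1). Thus $R=n/2$ suffices on trees, in contrast with Theorem 1(ii).

### 5.2 Coupling functions built from node labels

**Lemma 4.** *Let $p,h$ be positive integers and $N=\binom{2p+h}{h}$. There is $a\in\{1,\dots,N\}^p$ such that $d^\top a\ne0$ for every $d\in\mathbb Z^p$ with $0<|d|_1\le h$.*

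**Proof.** Splitting $d$ into its positive and negative parts shows that there are fewer than $N$ such vectors. Choose $a_1,a_2,\dots$ in order. Each $d$ whose last nonzero entry has index $i$ forbids at most one value of $a_i$, so an allowed value always remains. ∎

Apply Lemma 4 with $p=n$ and $h=2g+2$, and call $a_i$ the *label* of node $i$. Set
$$N=\binom{2n+2g+2}{2g+2},\qquad \rho=\frac{\pi}{2n},\qquad \varepsilon=\frac1{3n^3},\qquad 0<\delta\le\frac{\pi}{4n^2}, \tag{5}$$
and define
$$\sigma_{ij}(s):=\frac{\operatorname{sign}(s)}{2N+1}\cdot\begin{cases}\varepsilon,&|s|\le\rho,\\ \varepsilon+a_i+a_j,&|s|>\rho.\end{cases} \tag{6}$$
These functions are nondecreasing and satisfy Property 1. Apart from the common constants, a link needs only the labels of its two ends.

The main step is the following proposition, proved in Section 8.1.

**Proposition 2.** *For the functions (5)–(6) and every graph in $\mathbb G(n,g)$,*
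$$|Bf|_1\ge\gamma:=\frac{2\varepsilon}{2N+1}\qquad\text{for all }x\in C\setminus\mathcal A,\ f\in\hat\Sigma(x).$$

**Theorem 2.** *If $R\ge4n^4\binom{2n+2g+2}{2g+2}$, the design (5)–(6) is synchronizing on every graph in $\mathbb G(n,g)$, with $T=4\pi nm/(\kappa\gamma^2)$.*

**Proof.** We have $n/\gamma=\frac32n^4(2N+1)\le4n^4N$. Apply Propositions 1 and 2. ∎

As in [1], the settling time can be prescribed by increasing $\kappa$. With $g=\bar g$, a single design serves every connected graph on the $n$ nodes.

### 5.3 Growth of the critical gain

Theorems 1 and 2, with the estimates in the Appendix, give the first two rows of the table in Section 1.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge500$,*
$$c_1\,g\ln\frac{2n}{g}\le\ln R^\star(n,g)\le c_2\,g\ln\frac{2n}{g}\qquad(1\le g\le n),$$
$$c_1\,n\le\ln R^\star(n,g)\le c_2\,n\ln\frac{2g}{n}\qquad(n\le g\le\bar g).$$

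Connected planar graphs have fewer than $2n$ independent cycles, and the graphs used in Theorem 1 are planar. The least $R$ that serves all connected planar graphs is therefore $2^{\Theta(n)}$.

## 6 Sign functions and fixed hysteresis

The design (5)–(6) is very weak near the origin, and its hysteresis width shrinks with $n$. We now show what is lost without these features. A *relay design* is one in which every $\sigma_e$ is a positive multiple of the sign function. The key estimate is proved in Section 8.2.

**Proposition 3.** *Let $n\ge100$. Suppose that a design with nondecreasing functions is cohesive on every graph in $\mathbb G(n,g)$. For every integer $k$ with $1\le k\le\min\{\lceil g/2\rceil,n^2/50\}$,*
$$k\ln\frac{\min\{k,n^2/k\}}{3400}\le\frac{1200}{\delta}\ln R. \tag{7}$$
*For a relay design, the right-hand side can be replaced by $6\ln R$.*

**Theorem 3.** *There are absolute constants $c_3,c_4,n_0>0$ such that the following hold for all $n\ge n_0$, $1\le g\le\bar g$ and $\delta\in(0,\pi)$.*

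*(i) Every design with nondecreasing functions that is cohesive on all of $\mathbb G(n,g)$ has $\ln R\ge c_3\,\delta\,g\ln(n^2/g)$.*

*(ii) Every relay design that is cohesive on all of $\mathbb G(n,g)$ has $\ln R\ge c_3\,g\ln(n^2/g)$.*

*(iii) Some relay design with $\ln R\le c_4\,g\ln(n^2/g)$ is synchronizing on all of $\mathbb G(n,g)$.*

**Proof.** If $g<\sqrt n$, Theorem 1(iii) gives $\ln R\ge\frac1{80}g\ln(n^2/g)$. This implies (i) and (ii), since $\delta<\pi$.

If $g\ge\sqrt n$, put $K_0=3400^2$ and $k=\min\{\lceil g/2\rceil,\lfloor n^2/K_0\rfloor\}$. For large $n$, we have $g/K_0\le k\le g$ and $k\ge\sqrt n/2$, and hence
$$\min\{k,n^2/k\}\ge\max\{K_0,(n^2/g)^{1/5}\}.$$
The left-hand side of (7) is then at least
$$\frac k2\ln\min\{k,n^2/k\}\ge\frac{g}{10K_0}\ln\frac{n^2}g .$$
Proposition 3 now gives (i) and (ii).

For (iii), apply Lemma 4 with $p=\binom n2$ and $h=g+1$. It gives one integer $b_e$ per pair of nodes, bounded by $N':=\binom{n(n-1)+g+1}{g+1}$. Set $\sigma_e=(b_e/N')\operatorname{sign}$.

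Let $x\in C\setminus\mathcal A$. All mismatches have modulus less than $2\pi$, so the phases are not all congruent modulo $2\pi$. The nodes whose phase is congruent to $\theta_1$ thus define a nonempty cut, all of whose edges have nonzero mismatch. Choose a bond $\partial S$ in this cut. By (G1), the number $N'\sum_{i\in S}(Bf)_i$ is a signed sum of between $1$ and $g+1$ of the $b_e$, so it is a nonzero integer.

By (1), $|Bf|_1\ge2/N'$. Proposition 1 therefore applies with $R=nN'/2$, whose logarithm is estimated in the Appendix. ∎

For $g=\bar g$, relay designs need $R=2^{\Theta(n^2)}$, whereas Theorem 2 achieves $n^{O(n)}$. By (i), any nondecreasing design that achieves $n^{O(n)}$ must have $\delta=O((\ln n)/n)$.

## 7 Illustration

The complete graph on four nodes shows why (6) is weak near the origin. We omit the factor $1/(2N+1)$.

First consider the relays $(a_i+a_j)\operatorname{sign}$. Put nodes $1,2$ at angle $0$ and nodes $3,4$ at angle $\pi$. Hysteresis allows mismatch $+\pi$ on every edge of the directed cycle $1\to3\to2\to4\to1$. These four edges contribute the vector
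$$(a_4-a_3,\ a_3-a_4,\ a_1-a_2,\ a_2-a_1)$$
to $Bf$. The links $\{1,2\}$ and $\{3,4\}$ have zero mismatch, so each can transmit any action up to its weight. If the labels are within a factor two of each other, these two links can cancel the vector exactly, and the network remains locked.

Now use (6), and displace the four angles by $\xi_1,\dots,\xi_4$. The mismatches on the cycle become $\pi+\xi_j-\xi_i$. In the flow set they are at most $\pi+\delta$, which forces $|\xi_1-\xi_2|\le2\delta<\rho$. The link $\{1,2\}$ then transmits at most $\varepsilon$ and cannot cancel the nonzero integer $a_4-a_3$.

## 8 Proof of Propositions 2 and 3

### 8.1 Proof of Proposition 2

Fix $x\in C\setminus\mathcal A$ and $f\in\hat\Sigma(x)$. Orient the edges so that every mismatch $y_e:=\tilde\theta_e$ lies in $[0,\pi+\delta]$. By (6), we can write
$$(2N+1)f=\varepsilon\psi+\varphi,$$
where $|\psi_e|\le1$, $\psi_e=1$ if $y_e>0$, and $\varphi_e\ge0$. For $e=(i,j)$, we also have $\varphi_e=0$ if $y_e<\rho$, and $\varphi_e=a_i+a_j$ if $y_e>\rho$.

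Suppose, for a contradiction, that
$$|B(\varepsilon\psi+\varphi)|_1<2\varepsilon. \tag{8}$$
Since $|B\psi|_1\le2m$, it follows that
$$\eta:=|B\varphi|_1<(2m+2)\varepsilon\le n^2\varepsilon=\frac1{3n}. \tag{9}$$

*Step 1: a cut between two half-circles.* Some open arc of length $\pi/n$ in $\mathbb R/\pi\mathbb Z$ contains none of the $n$ phases. Hence, for some $c\in\mathbb R$,
$$\theta_i=c+\xi_i+\pi z_i,\qquad \xi_i\in[0,\pi-\pi/n],\qquad z_i\in\mathbb Z.$$
For $e=(i,j)$, this gives $y_e=\xi_j-\xi_i+\pi\nu_e$ with $\nu_e=z_j-z_i+2q_e$. Since $0\le y_e\le\pi+\delta$ and $\delta<\pi/n$, we have $\nu_e\in\{0,1\}$.

The set $K:=\{e:\nu_e=1\}$ is therefore the cut between the nodes with even $z_i$ and those with odd $z_i$. Its edges have $y_e\ge\pi/n>\rho$. Thus
$$\varphi_e=a_i+a_j\quad\text{and}\quad\xi_j-\xi_i\le\delta\qquad(e\in K). \tag{10}$$
For the remaining edges,
$$\xi_j-\xi_i=y_e\quad\text{and}\quad\varphi_ey_e\ge\rho\,\varphi_e\qquad(e\notin K). \tag{11}$$

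*Step 2: $K$ is a union of directed cycles.* Let $\partial S\subset K$ be a bond. Put $\chi_e=1$ if $e$ enters $S$ and $\chi_e=-1$ if it leaves $S$. By (10),
$$\sum_{i\in S}(B\varphi)_i=d^\top a,\qquad d_i:=\sum_{e\in\partial S,\ e\ni i}\chi_e .$$
By (9), the integer $d^\top a$ has modulus less than one, so it is zero. By (G1), $|d|_1\le2g+2$. The choice of labels then forces $d=0$.

Up to sign, $d_i$ is the in-degree minus the out-degree of node $i$ within the bond. Summing over a decomposition of $K$ into bonds shows that every node has equal in-degree and out-degree in $K$. By (G3), $K$ is an edge-disjoint union of directed cycles.

Every connected component of $(\mathcal V,K)$ is consequently strongly connected. Applying (10) along directed paths in both directions shows that $\xi$ varies by at most $n\delta\le\rho/2$ on each component.

*Step 3: the edges of $K$ balance at every node.* Let $\varphi^K$ agree with $\varphi$ on $K$ and vanish elsewhere, and put $r:=B\varphi^K$. This is an integer vector whose sum over each component of $(\mathcal V,K)$ is zero. Applying (1) on each component gives
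$$|\xi^\top r|\le\frac\rho4|r|_1 .$$
Moreover,
$$2\sum_{e\notin K}\varphi_e\ge|B\varphi-r|_1\ge|r|_1-\eta.$$
Combining these two bounds with (1) and (11), we obtain
$$\frac\pi2\eta\ \ge\ \xi^\top B\varphi\ =\ \xi^\top r+\sum_{e\notin K}\varphi_ey_e\ \ge\ -\frac\rho4|r|_1+\frac\rho2\big(|r|_1-\eta\big).$$
By (9), it follows that
$$|r|_1\le2\eta(1+\pi/\rho)=2\eta(1+2n)<2.$$
A nonzero integer vector with zero sum has $1$-norm at least two. Hence $r=0$.

*Step 4: $K$ is empty.* Suppose that a node $u$ is incident to $K$. By Step 2 and (G2), it is incident to at most $2g$ edges of $K$. Its in-degree and out-degree in $K$ are equal, so its own label cancels in
$$r_u=\sum_{(v,u)\in K}a_v-\sum_{(u,v)\in K}a_v .$$
The neighbours in these sums are distinct, because the graph is simple. Thus $r_u=d^\top a$ for some $d$ with $0<|d|_1\le2g$. By the choice of labels, $r_u\ne0$, which contradicts Step 3.

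*Step 5: conclusion.* We now have $y_e=\xi_j-\xi_i$ on every edge. Since $x\notin\mathcal A$, the vector $\xi$ is not constant. Let $S$ be the set of nodes where it is maximal. The cut $\partial S$ is nonempty, and each of its edges enters $S$ with positive mismatch. Therefore
$$\sum_{i\in S}\big(B(\varepsilon\psi+\varphi)\big)_i\ge\varepsilon.$$
By (1), this contradicts (8). ∎

### 8.2 Proof of Proposition 3

We will place two stars at nearly opposite angles and join their leaves by links whose actions almost cancel. Two difficulties arise. The star links must be strong enough to hold the leaves, and the leaves move under load, which changes the actions that were supposed to cancel.

Theorem 1(i) with $k=1$ gives $R>(n-2)/2$. Put
$$\tau:=\frac1{2nR},\qquad L:=\ln\frac2\tau=\ln(4nR),\qquad\beta:=\frac\delta5.$$
For $n\ge100$, we then have
$$\tau<1,\qquad 2\ln n\le L\le3\ln R. \tag{12}$$

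Replace each $\sigma_e$ by $\sigma_e+\tau\operatorname{sign}$, keeping the same notation. Every regularized value of a new function is within $\tau$ of a regularized value of the old one, and each node has at most $n-1$ links. Since $n\tau=1/(2R)$, Lemma 3 implies that, for the new functions,
$$|Bf|_\infty>\tau\quad\text{for every dispersed configuration on a graph in }\mathbb G(n,g). \tag{13}$$

Define the long-range strength of a link, its short-range strength, and their ratio by
$$w_e:=\sigma_e(\pi),\qquad \mu_e:=\sigma_e(\beta),\qquad\lambda_e:=w_e/\mu_e .$$
Then $\tau\le\mu_e\le w_e\le2$. For relay designs, $\lambda_e=1$. In general, the ratios cannot be too large on average.

**Lemma 5.** *Summing over all pairs of nodes, $\sum_e\ln\lambda_e\le5\pi nL/\delta$.*

**Proof.** For $t>0$, let $H_t$ be the graph of the pairs $e$ with $\mu_e<t<w_e$. Suppose that $H_t$ contains a cycle of length at least $2\pi/\beta$. For its edges and for $u\in[0,t]$, define
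$$Y_e(u):=\{s\in[0,\pi]:u\in\hat\sigma_e(s)\}.$$
By Lemma 1 and monotonicity, these are interval maps. They satisfy $0\in Y_e(0)$ and $Y_e(t)\subset[\beta,\pi]$. Applying Lemma 1 to their sum gives $u$ and $y_e\in Y_e(u)$ with $\sum_ey_e=2\pi$.

Orient the cycle cyclically, give its edges the mismatches $y_e$ and the common action $u$, and take partial sums of the $y_e$ as angles. Attach every other node as a leaf with zero mismatch and zero action. This is a configuration with $Bf=0$ on a graph with one cycle.

It is also dispersed. Otherwise, after a rotation, all angles would have representatives in $(-\pi/2,\pi/2)$. Each $y_e\in[0,\pi]$ would equal the difference of two representatives, and the sum around the cycle would be zero. The configuration thus contradicts (13).

By (G4), $H_t$ has at most $\pi n/\beta=5\pi n/\delta$ edges. Writing $|H_t|$ for this number of edges, we conclude that
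$$\sum_e\ln\lambda_e=\int_\tau^2|H_t|\,\frac{dt}t\le\frac{5\pi nL}\delta. \qquad ∎$$

We next select the stars. Given a partition of $\{3,\dots,n\}$ into sets $U$ and $W$, the *star link* of a leaf $u$ is $e(u)=\{1,u\}$ if $u\in U$, and $e(u)=\{2,u\}$ if $u\in W$. Define
$$F:=\big\{\{u,v\}:u\in U,\ v\in W,\ w_{uv}\le\min\{w_{e(u)},w_{e(v)}\}\big\},\qquad Z:=\sum_{u\ge3}\ln\lambda_{e(u)}.$$

**Lemma 6.** *After renumbering the nodes, there is such a partition with $|F|\ge n^2/50$ and $Z\le120\pi L/\delta$.*

**Proof.** Fix $U$ and $W$ with sizes differing by at most one, and renumber the nodes uniformly at random. For $u\in U$ and $v\in W$, the pair $\{u,v\}$ has the least $w_e$ among the six pairs in $\{1,2,u,v\}$ with probability at least $1/6$. Hence $\mathbb E|F|\ge|U||W|/6$. Since $|F|\le|U||W|$, with probability at least $1/11$ we have
$$|F|\ge\frac{|U||W|}{12}\ge\frac{(n-1)(n-3)}{48}\ge\frac{n^2}{50}.$$

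Each star link is a uniformly random pair, so Lemma 5 gives
$$\mathbb EZ\le\frac2n\sum_e\ln\lambda_e\le\frac{10\pi L}\delta.$$
By Markov's inequality, $Z>120\pi L/\delta$ has probability at most $1/12$. Since $1/12<1/11$, some numbering satisfies both bounds. ∎

Fix this partition. For a $k$-element set $I\subset F$ and a leaf $u$, let $d_u(I)$ be the number of edges of $I$ at $u$, and let $\ell_u(I)$ be the sum of their strengths $w_e$. Put $w(I):=\sum_{e\in I}w_e$. The *type* of $I$ is the list
$$\big(d_u(I)\big)_{u\ge3},\qquad\big(\lfloor\ell_u(I)/\mu_{e(u)}\rfloor\big)_{u\ge3},\qquad\lfloor w(I)/\tau\rfloor .$$

**Lemma 7.** *Distinct $k$-element subsets of $F$ have distinct types.*

**Proof.** Suppose that $I\ne I'$ have the same type, and put $P=I\setminus I'$ and $Q=I'\setminus I$. The star links together with $P\cup Q$ form a connected graph with $|P|+|Q|-1\le2k-1\le g$ independent cycles. Orient $P$ from $U$ to $W$, orient $Q$ from $W$ to $U$, and orient the star links towards their leaves.

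*Nominal actions.* Put $f^0_e=w_e$ on $P\cup Q$. On the star link $e(u)$, choose $f^0_{e(u)}$ so that $(Bf^0)_u=0$. Equality of the types gives
$$|f^0_{e(u)}|=|\ell_u(I)-\ell_u(I')|<\mu_{e(u)},\qquad |Bf^0|_\infty=|w(I)-w(I')|<\tau. \tag{14}$$
We will find a dispersed configuration with $Bf=Bf^0$, which contradicts (13).

*A convex problem.* For $\xi\in\mathbb R^n$, assign the angle $\xi_i$ to each $i\in\{1\}\cup U$, and the angle $\pi+\xi_i$ to each $i\in\{2\}\cup W$. For $e=(i,j)$, take the mismatch
$$y_e(\xi):=\begin{cases}\xi_j-\xi_i,&e\text{ a star link},\\ \pi+\xi_j-\xi_i,&e\in P\cup Q.\end{cases}$$
Extend each $\sigma_e$ to $\mathbb R$ with slope one outside its domain, and set
$$\Psi(\xi):=\sum_e\int_0^{y_e(\xi)}\big(\sigma_e(s)-f_e^0\big)\,ds .$$
Each term is a convex, coercive function of $\xi_j-\xi_i$. The graph is connected and $\Psi$ is invariant under common shifts, so $\Psi$ has a minimizer $\xi$.

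For $e\in P\cup Q$, the corresponding term is minimized at $\xi_j-\xi_i=0$, because $f_e^0=\sigma_e(\pi)$. For a star link, (14) shows that the term is minimized at some point of $[-\beta,\beta]$.

*A minimizer with small displacements.* Let
$$J:=[\xi_1-\beta,\xi_1+\beta]\cup[\xi_2-\beta,\xi_2+\beta],$$
and replace each $\xi_i$ by $\int_0^{\xi_i}\mathbb 1_J(s)\,ds$, where $\mathbb 1_J$ is the indicator function of $J$. Every difference $\xi_j-\xi_i$ moves to a point between zero and its old value. On a star link, a difference of modulus at most $\beta$ is unchanged, and a larger one keeps modulus at least $\beta$.

Each difference therefore moves to a point between its old value and a minimizer of its term. By convexity, no term increases, so the new vector is still a minimizer. It satisfies
$$\max_{i,j}|\xi_i-\xi_j|\le4\beta<\delta,\qquad|\xi_1-\xi_2|\le2\beta<\pi/2 .$$
Thus all $|y_e(\xi)|<\pi+\delta$, and nodes $1$ and $2$ have circular distance greater than $\pi/2$.

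Finally, $0\in\partial\Psi(\xi)$. The sum and chain rules for finite convex functions [17, Theorems 23.8 and 23.9] give $f_e\in\hat\sigma_e(y_e(\xi))$ with $B(f-f^0)=0$. This is the required configuration. ∎

**Proof of Proposition 3.** We count the types. The degrees $d_u$ sum to $2k$, so there are at most $\binom{n+2k}{2k}$ degree lists. By the definition of $F$, we have $\ell_u\le d_uw_{e(u)}$. Given the degrees, the second list therefore has at most
$$\prod_{u\ge3}\big(1+d_u\lambda_{e(u)}\big)\le\prod_{u\ge3}2^{d_u}\lambda_{e(u)}=4^k\exp(Z)$$
possible values. The last entry has at most $1+2k/\tau\le\exp(2L)$ possible values, by (12).

Lemmas 6 and 7 now give
$$\Big(\frac{n^2}{50k}\Big)^k\le\binom{|F|}k\le\Big(\frac{\mathrm e^2(n+2k)^2}{k^2}\Big)^k\exp(Z+2L).$$
Since $(n+2k)^2\le9\max\{n,k\}^2$ and $450\,\mathrm e^2<3400$, it follows that
$$k\ln\frac{\min\{k,n^2/k\}}{3400}\le Z+2L.$$
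By Lemma 6, (12) and $\delta<\pi$, the right-hand side is at most $(366\pi/\delta)\ln R\le(1200/\delta)\ln R$. For relay designs, $Z=0$, and it is at most $6\ln R$. ∎

## 9 Conclusions

The hybrid rules of [1] can synchronize every connected graph, uniformly, globally and in finite time, once the coupling functions are allowed to depend on the link. If one design must tolerate up to $g\le n$ independent cycles, the least ratio of gain to frequency spread is $\exp\Theta(g\ln(2n/g))$. With weighted sign functions, or with nondecreasing functions and a fixed hysteresis width, it is $\exp\Theta(g\ln(n^2/g))$ over the full range of $g$.

For unrestricted designs on all connected graphs, $\ln R^\star$ lies between $\Omega(n)$ and $O(n\ln n)$, and its exact order remains open. By Theorem 2, a superlinear lower bound would have to use graphs with a superlinear number of edges.

## Appendix

**Proof of Theorem 1(iii).** Put $p=n-2$ and $k=\lceil g/2\rceil$, so that $p/k\ge3/2$. Item (i) gives
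$$\ln R\ge k\ln(p/k)-\ln(2k).$$
If $k\le\sqrt p$, then $\frac k2\ln(p/k)\ge\frac k4\ln p\ge k\ge\ln(2k)$. If $k>\sqrt p$, then $k>20$ and $\frac k2\ln(p/k)\ge k/5\ge\ln(2k)$. In both cases, $\ln R\ge\frac k2\ln(p/k)$. The claim follows from $k\ge g/2$ and $2n/g\le4p/k\le(p/k)^5$. ∎

**Proof of Corollary 1.** The lower bounds follow from items (iii) and (ii) of Theorem 1. By Theorem 2, $\ln R^\star\le\ln(4n^4)+\ln N$.

For $g\le n$, we use $2g+2\le4g$ and $(2n+2g+2)/(2g+2)\le2n/g$ to obtain $\ln N\le4g\ln(2\mathrm en/g)$. Moreover, $\ln n\le g\ln(2n/g)$, because the right-hand side is concave in $g$ and the inequality holds at $g=1$ and $g=n$. This gives the first upper bound.

For $g\ge n$, we have $N=\binom{2n+2g+2}{2n}\le(3\mathrm eg/n)^{2n}$, which gives the second. ∎

**Estimate for Theorem 3(iii).** We have
$$\ln N'\le(g+1)\ln\frac{2\mathrm en^2}{g+1}\le2g\ln\frac{2\mathrm en^2}{g},$$
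and $n^2/g\ge2$. Considering $g\le n$ and $g>n$ separately also gives $\ln n\le g\ln(n^2/g)$. Hence $\ln(nN'/2)=O(g\ln(n^2/g))$. ∎
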